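\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\usepackage[linesnumbered,ruled]{algorithm2e}
\SetKwInput{KwInput}{Input}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\CC}{\mathcal{C}^\cap_\infty}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\h}{h_{\mathrm{fin}}}
\newcommand{\cd}{\mathsf{CDim}}
\newcommand{\nbd}{\mathsf{NBDim}}
\newcommand{\lr}{\mathsf{Leray}}
\newcommand{\core}{\mathsf{core}}
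\newcommand{\err}{\mathsf{err}}
\newcommand{\halt}{\mathsf{stop}}
\newcommand{\lk}{\operatorname{lk}}
\newcommand{\rH}{\widetilde H}

\title{A Topological Lower Bound for\\ Private Uniform Language Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of examples needed for uniform language generation under approximate differential privacy. Wang and Ye showed that the task is possible exactly when the closure dimension and the nested branching dimension $d$ are finite, but their lower bound grows as $\log^* d$ and their upper bound is exponential in $d$. We prove a lower bound of a new kind, valid for every class: if the intersection pattern of the languages has nonzero homology in dimension $j$, then a private generator needs $\Omega(\sqrt j/\varepsilon)$ examples. For every class of $m$ languages with Helly number $h$, this yields the lower bound $\Omega(\sqrt{d/(h\log m)}/\varepsilon)$. We also give a generator that uses $\widetilde O(\sqrt{hd}/\varepsilon)$ examples beyond the closure dimension. Thus, up to polylogarithmic factors in $m$ and $1/\delta$, the sample complexity of every finite class is polynomially related to the sum of its two dimensions, and for bounded Helly number its dependence on $d$ is exactly $\sqrt d$.
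\end{abstract}

\section{Introduction}

In language generation~\cite{KM24}, an algorithm receives examples from an unknown member of a class $\C$ of infinite languages and must produce further examples from the same language. Generation is uniform if one sample size suffices for all members of $\C$. Raman, Li, and Tewari~\cite{RLT25} determined the optimal sample size: it is one more than a combinatorial parameter $\cd(\C)$, the closure dimension.

Wang and Ye~\cite{WY26} asked what changes when the generator must also be $(\varepsilon,\delta)$-differentially private~\cite{DMNS06}. They introduced the nested branching dimension $d=\nbd(\C)$ and proved that a private generator exists if and only if both dimensions are finite. Their quantitative bounds also involve a Helly number $h=\h(\C)\le d+1$. For constant $\varepsilon$ and small $\delta$, they show that the optimal sample size $n$ satisfies
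\begin{equation*}
\max\bigl(\cd(\C)+1,\ h,\ \Omega(\log^* d)\bigr)\ \le\ n\ \le\ \cd(\C)+O\bigl(h2^d(d+\log(1/\delta))\bigr),
\end{equation*}
and they ask for the correct dependence on $h$ and $d$.

As a function of $d$ alone, the lower bound is nearly optimal, because some classes of large dimension reduce to the interior point problem (Lemma~\ref{lem:prefix}). Those classes, however, have about $2^d$ languages. At the other extreme, fingerprinting~\cite{BUV14} gives polynomial lower bounds for classes that contain many independent binary attributes. A general class need not have any such product structure, and a nested branching tree does not visibly provide one. This raises the following question:
\begin{center}
\emph{What forces a private generator to use polynomially many examples?}
\end{center}

\subsection{Main Results}

We identify a topological obstruction. The nerve of a finite list of sets is the simplicial complex that records which sublists have infinite intersection. The Leray number $\lr(\C)$ is the least dimension from which on all nerves formed from $\C$ have no real homology (Section~\ref{sec:leray}). Our main result holds for every class, finite or not.

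\begin{theorem}
\label{thm:main}
Let $0<\varepsilon\le1$ and $0\le\delta\le1/(12n)$. If a class $\C$ has an $(\varepsilon,\delta)$-differentially private uniform generator with sample size $n\ge1$, then
\begin{equation*}
n\ge\frac{\sqrt{\lr(\C)}}{6\varepsilon}.
\end{equation*}
\end{theorem}

The square root is optimal (Lemma~\ref{lem:cube}). We also show that a finite class has a large Leray number whenever its nested branching dimension is much larger than $h\log\lvert\C\rvert$. This leads to upper and lower bounds for finite classes that are both polynomial in the nested branching dimension.

\begin{theorem}
\label{thm:upper}
Let $\C$ be a class of $m$ languages, with $d=\nbd(\C)$ and $h=\h(\C)$. For $0<\varepsilon\le1$ and $0<\delta<1$, there is an $(\varepsilon,\delta)$-differentially private uniform generator for $\C$ with sample size
\begin{equation*}
\cd(\C)+O\left(\frac{\sqrt{hd}}{\varepsilon}\log\frac2\delta\,\log\frac{2m}{\delta}\right).
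\end{equation*}
\end{theorem}

\begin{theorem}
\label{thm:lower}
Let $\C$ be a class of $m$ languages, with $d=\nbd(\C)\ge2$ and $h=\h(\C)$. Under the hypotheses of Theorem~\ref{thm:main},
\begin{equation*}
n\ge\frac1{12\varepsilon}\sqrt{\frac{d}{h\ln(m+1)}}
\qquad\text{and}\qquad
n\ge\frac16\left(\frac{d}{\varepsilon^2\ln(m+1)}\right)^{1/3}.
\end{equation*}
\end{theorem}

These statements concern each individual class, and not only the worst class with given parameters. For constant $\varepsilon$, and up to polylogarithmic factors in $m$ and $1/\delta$, they combine with the lower bound of~\cite{WY26} to give
\begin{equation}
\label{eq:summary}
\cd(\C)+h+\sqrt{d/h}\ \lesssim\ n\ \lesssim\ \cd(\C)+\sqrt{hd}.
\end{equation}
The two sides agree in both regimes singled out by Wang and Ye. The sample complexity is $\cd(\C)+\sqrt d$ when $h$ is constant, and $\cd(\C)+d$ when $h$ is proportional to $d$. The factor $\ln(m+1)$ in Theorem~\ref{thm:lower} cannot be replaced by any smaller power of it (Lemma~\ref{lem:prefix}).

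\subsection{Related Work}

\paragraph*{Private Language Generation.}
The closest work is~\cite{WY26}, whose model, dimension and cores we use. Mehrotra, Velegkas, Yu, and Zhou~\cite{MVYZ26} consider pure privacy with a nonzero failure probability, and show that the worst class of $m$ languages needs $\widetilde\Theta(m/\varepsilon)$ examples beyond its closure dimension. Li, Han, Jiang, and Gao~\cite{LHJG26} study error rates of private generation from random examples.

\paragraph*{Lower Bounds for Privacy.}
Square-root lower bounds for approximate privacy usually come from fingerprinting, which exploits a product distribution or an exponential family~\cite{BUV14,KMS22}. Iterated-logarithm bounds come from the interior point problem~\cite{BNSV15}. Hardt and Talwar~\cite{HT10} use the volume of convex bodies for linear queries under pure privacy. Topology has been used to bound list sizes in replicable learning~\cite{CCMY24,CMW25}. We know of no earlier polynomial lower bound on private sample complexity whose only hypothesis is nonvanishing homology.

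\paragraph*{Tools.}
Leray numbers originate in Helly-type theorems~\cite{Weg75} and are closely tied to free resolutions of monomial ideals~\cite{KM06}. Our lower bound uses Whitney forms~\cite{Whi57}. Killing a homology class by contracting its norm is an idea from Gromov's simplicial volume~\cite{Gro82}, and bounding the Jacobian of a map defined by averaging recalls Besson, Courtois, and Gallot~\cite{BCG95}. Our algorithm feeds private counterexamples to an online learner, as in~\cite{HR10}, and accounts for privacy separately for each example, as in~\cite{GLMRT10,KMS21}.

\section{Technical Overview}

Let $\CC$ denote the family of infinite intersections of languages. Wang and Ye give each $K\in\CC$ a rank between $1$ and $d$ and an infinite subset $\core(K)$, such that every member of $\CC$ inside $K$ either contains $\core(K)$ or has smaller rank.

\subsection{Upper Bound}

\paragraph*{Private counterexamples.}
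The algorithm maintains a set $K\in\CC$ and proposes $\core(K)$. It privately searches for a language that contains almost all examples but not the proposal, and intersects $K$ with it. The rank drops each time, so there are at most $d+1$ rounds.

\paragraph*{Charging examples.}
An example pays for privacy only when a selected language misses it. We ignore an example once this has happened $B$ times, so that noise of order $\sqrt B$ suffices. About $d/\sqrt B$ examples are then ignored, and any $h$ selected languages miss about $h\sqrt B$ others. Taking $B\approx d/h$ balances the two losses.

\subsection{Lower Bound}

\paragraph*{A generator is a self-map.}
The outputs of a generator are objects of the same type as its inputs. After a reduction to a finite set $V$, a generator therefore defines a map $\Phi$ from distributions on $V$ to distributions on $V$: draw $n$ examples from $\mu$, and let $\Phi(\mu)$ be the law of the output. The distributions supported in a single language form a complex $\D$ with the same homology as the nerve. Since the generator never errs, $\Phi$ maps $\D$ to itself and acts as the identity on homology.

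\paragraph*{Privacy contracts volume.}
Moving $\mu$ in a given direction changes $\Phi(\mu)$ at $n$ times the rate of changing one example. Apart from a part of mass $O(\delta)$, one example changes each output probability by a relative amount $O(\varepsilon)$. A single direction can thus be stretched by $\varepsilon n$. However, $j$ directions with bounded relative changes cannot have disjoint supports, and a determinant estimate gains a factor $1/\sqrt{j!}$. As a result, $\Phi$ multiplies the $\ell_1$ norm of $j$-chains by at most
\begin{equation*}
\left(O\left(\varepsilon n/\sqrt j+\delta n\right)\right)^j .
\end{equation*}
If this is less than one, iterating $\Phi$ shrinks every $j$-cycle to zero within its homology class. So there is no homology in dimension $j$.

\paragraph*{From branching to homology.}
A halving argument shows that a nested branching tree of depth $d$ forces the nerve to have at least $e^{(d-1)/h}$ facets. On the other hand, the nerve of $m$ languages has at most $(m+1)^{\lr(\C)+1}$ facets. Comparing the two counts gives Theorem~\ref{thm:lower}.

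\section{Preliminaries}

We follow the notation of~\cite{WY26}. The example space $\X$ is countable, a language is an infinite subset of $\X$, and a class $\C$ is a nonempty family of languages. We write $\hat S$ for the set of entries of a sequence $S$, and $[k]=\{1,\dots,k\}$. All homology has real coefficients, and $\rH_j$ denotes reduced homology.

\subsection{Private Uniform Generation}

Call $S\in\X^n$ \emph{valid} if its entries are distinct and lie in a common language of $\C$. A randomized algorithm $\A$ is a \emph{uniform generator} with sample size $n$ if, for each valid $S$ and each $L\in\C$ containing $\hat S$, the output $\A(S)$ is almost surely an infinite subset of $L\setminus\hat S$.

Two distributions $P,Q$ are \emph{$(\varepsilon,\delta)$-close} if $P(O)\le e^\varepsilon Q(O)+\delta$ and $Q(O)\le e^\varepsilon P(O)+\delta$ for all events $O$. An algorithm is \emph{$(\varepsilon,\delta)$-differentially private} if its output distributions are $(\varepsilon,\delta)$-close on any two inputs, valid or not, that differ in one entry.

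\subsection{Dimensions}

If a finite set $T$ lies in some language, its closure $\langle T\rangle_\C$ is the intersection of all languages containing it. The closure dimension $\cd(\C)$ is the supremum of $\lvert T\rvert$ over such sets with finite closure, and is $-1$ if there are none. It is finite for every finite class. The Helly number $\h(\C)$ is the least $h\ge1$ such that every subfamily of $\C$ with finite intersection contains at most $h$ languages that already have finite intersection.

A nested branching tree of depth $d$ is a rooted tree with labels in $\CC$ and with $d$ nodes on every root-to-leaf path. The labels of the children of an internal node must be subsets of its label and must have finite intersection. The rank $\rho(K)$ is the supremum of the depths of such trees with root label $K$, and $\nbd(\C)=\sup_K\rho(K)$. Finally, $\core(K)$ is the intersection of all $H\in\CC$ with $H\subseteq K$ and $\rho(H)=\rho(K)$.

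\begin{fact}[\cite{WY26}]
\label{fact:wy}
The following hold for every class $\C$.
\begin{enumerate}
\item[(a)] $\h(\CC)=\h(\C)\le\nbd(\C)+1$.
\item[(b)] Suppose $\nbd(\C)<\infty$ and $K\in\CC$. Then $\core(K)\in\CC$, and every $H\in\CC$ with $H\subseteq K$ and $\core(K)\not\subseteq H$ has $\rho(H)<\rho(K)$.
\item[(c)] On $n$ distinct examples from some $K\in\CC$, a uniform generator with sample size $n$ almost surely outputs an infinite subset of $K$.
\item[(d)] If such a generator is $(\varepsilon,\delta)$-differentially private with $\delta<1/n$, then $n\ge\h(\C)$.
\item[(e)] Let $\A$ be $(\varepsilon,\delta)$-differentially private and always output an infinite set. For every $\delta'>0$, some $(\varepsilon,\delta+\delta')$-differentially private algorithm runs $\A$ and outputs an infinite subset of $\A(S)\setminus\hat S$.
\end{enumerate}
\end{fact}

These are, in order, Lemmas 4.7--4.8, Fact 4.3 with Lemma 5.2 (whose proof uses only $\nbd(\C)<\infty$), Lemma 6.2, Lemma 6.5, and Theorem 5.17 of~\cite{WY26}.

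\section{Nerves and the Leray Number}
\label{sec:leray}

In this section, we define the Leray number and compare it with the nested branching dimension.

\begin{definition}[Nerve]
The nerve of a finite list $\K=(K_1,\dots,K_m)$ of members of $\CC$ is the simplicial complex
\begin{equation*}
\N(\K)\coloneqq\Bigl\{F\subseteq[m]:\ \bigcap_{i\in F}K_i\text{ is infinite}\Bigr\},
\end{equation*}
where the empty intersection is $\X$. Its maximal faces are called facets.
\end{definition}

\begin{definition}[Leray Number]
The Leray number $\lr(\C)$ is the least $\lambda\ge0$ such that $\rH_j(\N(\K))=0$ for all $j\ge\lambda$ and all finite lists $\K$ of members of $\CC$. It is $\infty$ if there is no such $\lambda$.
\end{definition}

The link of a face $F$ is $\lk(F)=\{G\subseteq[m]\setminus F:G\cup F\in\N(\K)\}$. It is again a nerve, namely that of those sets $K_i\cap\bigcap_{f\in F}K_f$ with $i\notin F$ that are infinite.

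The first lemma shows that homology is one source of nested branching.

\begin{lemma}
\label{lem:leray_le_nbd}
For every class $\C$, we have $\lr(\C)\le\nbd(\C)$.
\end{lemma}
\begin{proof}
Assume $d=\nbd(\C)<\infty$. For a vertex $i$ of a complex $\N$, the Mayer--Vietoris sequence of its star and its deletion $\N-i$ gives an exact sequence
\begin{equation}
\label{eq:mv}
\rH_j(\N-i)\to\rH_j(\N)\to\rH_{j-1}(\lk(\{i\})).
\end{equation}
We claim that if all sets of $\K$ lie in some $K\in\CC$ of rank at most $r$, then $\rH_j(\N(\K))=0$ for $j\ge r-1$. The vertices $i$ with $\core(K)\subseteq K_i$ span a possibly empty simplex, which has no reduced homology in degrees $j\ge0$. Every other vertex has $\rho(K_i)\le r-1$ by Fact~\ref{fact:wy}(b), so there is none if $r=1$. If $r\ge2$, add these vertices one at a time. The link of each is a nerve of subsets of $K_i$, so the claim follows from~\eqref{eq:mv} by induction on $r$.

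For an arbitrary list, add all vertices one at a time. The claim applies to each link with $r=d$, and~\eqref{eq:mv} gives $\rH_j(\N(\K))=0$ for $j\ge d$.
\end{proof}

For the rest of this section, let $\C=\{L_1,\dots,L_m\}$ be finite. Write $d=\nbd(\C)$, $h=\h(\C)$ and $\lambda=\lr(\C)$, and let $M$ be the number of facets of $\N=\N(L_1,\dots,L_m)$. We prove a converse to Lemma~\ref{lem:leray_le_nbd} by estimating $M$ from both sides. The first estimate is the usual halving argument of online learning.

\begin{lemma}
\label{lem:halving}
We have $d\le1+h\ln M$.
\end{lemma}
\begin{proof}
For $K\in\CC$, let $w(K)$ count the facets $F$ with $\bigcap_{i\in F}L_i\subseteq K$. Then $1\le w(K)\le M$, since the languages containing $K$ form a face. Consider an internal node of a nested branching tree, with label $K$. By Fact~\ref{fact:wy}(a), some collection of at most $h$ child labels has finite intersection. For each facet counted by $w(K)$, the infinite set $\bigcap_{i\in F}L_i$ is not contained in one of these labels. Hence some child label $H$ has $w(H)\le(1-1/h)w(K)$. Following such children in a tree of depth $d$ gives $1\le e^{-(d-1)/h}M$.
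\end{proof}

The second estimate is a consequence of standard commutative algebra.

\begin{lemma}
\label{lem:facets}
We have $M\le(m+1)^{\lambda+1}$.
\end{lemma}
\begin{proof}
Assume $M\ge2$. Let $I$ be the ideal of $R=\R[t_1,\dots,t_m]$ generated by the monomials $\prod_{i\notin F}t_i$, one for each facet $F$. None of them divides another, so they are $M$ minimal generators. The dual form of Hochster's formula~\cite[Corollary 1.40]{MS05} states that the $i$-th Betti number of $I$ is
\begin{equation*}
\sum_{F\in\N}\dim\rH_{i-1}(\lk(F)).
\end{equation*}
Links are nerves, so this vanishes for $i\ge\lambda+1$. Thus the projective dimension $p$ of $R/I$ is at most $\lambda+1$.

We use three facts from~\cite[Theorem 1.3.3, Propositions 1.5.12 and 1.1.5]{BH98}. First, $R/I$ has depth $m-p$, by the Auslander--Buchsbaum formula. Second, since $\R$ is infinite, there is a regular sequence on $R/I$ consisting of $m-p$ linear forms. These forms are linearly independent, so the quotient $\bar R$ of $R$ by them is a polynomial ring in $p$ variables. Third, reducing a minimal free resolution of $R/I$ modulo such a sequence gives a minimal free resolution of $\bar R/I\bar R$ over $\bar R$.

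In particular, the images of the $M$ monomials minimally generate $I\bar R$, and so they are linearly independent. They are polynomials of degree at most $m$ in $p$ variables. Hence $M\le(m+1)^p$.
\end{proof}

\begin{corollary}
\label{cor:comparison}
If $d\ge2$, then $d\le4h\lambda\ln(m+1)$.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:halving} gives $M\ge2$, so $\N$ has a minimal non-face, of some size $r\ge2$. The nerve of these $r$ languages is the boundary of a simplex and has $\rH_{r-2}\ne0$. Therefore $\lambda\ge1$, and the two lemmas give
\begin{equation*}
d\le2(d-1)\le2h(\lambda+1)\ln(m+1)\le4h\lambda\ln(m+1).\qedhere
\end{equation*}
\end{proof}

\section{Upper Bound}

In this section, we prove Theorem~\ref{thm:upper}. Let $\C,m,d,h,\varepsilon,\delta$ be as in its statement, and set
\begin{equation*}
\ell=\ln\frac3\delta,\qquad
B=\left\lceil\max\left(\ell,\frac{d+1}h\right)\right\rceil,\qquad
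\eta=\frac{\varepsilon}{12\sqrt{B\ell}},\qquad
\tau=\frac1\eta\ln\frac{12(d+1)(m+1)}\delta.
\end{equation*}
Every input entry has a charge, which starts at zero. An entry is \emph{active} while its charge is less than $B$. Each round of Algorithm~\ref{alg:main} is an instance of the exponential mechanism~\cite{MT07}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwInput{A sequence $S$ of elements of $\X$}
$K\gets\X$ and $O\gets\C$\;
\For{$t=1,2,\dots$}{
Let $\err(L)$ count the active entries outside $L$, and let $\err(\halt)=\tau$\;
Draw $o_t\in O$ with probability proportional to $\exp(-\eta\,\err(o_t))$\;
\lIf{$o_t=\halt$}{\Return{$\core(K)$}}
Add one to the charge of every active entry outside $o_t$, and set $K\gets K\cap o_t$\;
\lIf{$K$ is finite}{\Return{$\X$}}
$O\gets\{L\in\C:\core(K)\not\subseteq L\}\cup\{\halt\}$\;
}
\caption{Generation from Private Counterexamples}
\label{alg:main}
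\end{algorithm}

By Fact~\ref{fact:wy}(b), if round $t$ ends without returning, then $K\in\CC$ has rank at most $d+1-t$. So there are at most $d+1$ rounds, and the output is always infinite.

\subsection{Utility}

\begin{lemma}
\label{lem:utility}
Let $S$ be valid, of length $n>\max(\cd(\C),0)+4h\tau$. With probability at least $1-\delta/12$, Algorithm~\ref{alg:main} returns a subset of $\langle\hat S\rangle_\C$.
\end{lemma}
\begin{proof}
In every round the total weight is at least $e^{-\eta\tau}$, because $O$ contains either $\halt$ or a language containing $\hat S$. So a language with $\err(L)>2\tau$ is selected with probability at most $me^{-\eta\tau}$. If $t\ge2$ and $\core(K)\not\subseteq\langle\hat S\rangle_\C$, then $O$ contains a language of weight $1$, and $\halt$ is selected with probability at most $e^{-\eta\tau}$. The probability that either event happens in some round is at most $(d+1)(m+1)e^{-\eta\tau}=\delta/12$. Suppose that neither happens.

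The total charge is at most $2\tau(d+1)$, so at most $2\tau(d+1)/B\le2h\tau$ entries ever become inactive. Each selected language misses at most $2\tau$ other entries. Thus any $h$ or fewer selected languages share at least $n-4h\tau$ distinct examples. The closure of these examples is infinite and lies in each of those languages. By the definition of $h$, all selected languages together have infinite intersection. The algorithm therefore ends by selecting $\halt$, and at that point $\core(K)\subseteq\langle\hat S\rangle_\C$.
\end{proof}

\subsection{Privacy}

\begin{lemma}
\label{lem:privacy}
Algorithm~\ref{alg:main} is $(\varepsilon,\delta/3)$-differentially private.
\end{lemma}
\begin{proof}
The transcript $(o_1,o_2,\dots)$ determines the output and the sets $O$. Let $P,P'$ be its laws on two inputs that differ in one entry, and let $Q$ be its law when that entry is deleted. The three laws have the same finite support.

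Let $x$ be the extra entry of the first input. The charge of an entry is determined by its own value and the transcript. Let $Z_t$ indicate that $x$ is active in round $t$ and that $o_t$ is a language missing $x$. Then $\sum_tZ_t\le B$. Let $p_t$ be the $Q$-probability that $Z_t=1$ given $o_1,\dots,o_{t-1}$, and let $a=1-e^{-\eta}\le\eta$. The presence of $x$ multiplies the weight of $o_t$ by $(1-a)^{Z_t}$, so
\begin{equation*}
\frac PQ=\prod_t\frac{(1-a)^{Z_t}}{1-ap_t}.
\end{equation*}
Let $\alpha$ be real with $1\le\lvert\alpha\rvert\le1/(2\eta)$. Bernoulli's inequality gives $(1-ap_t)^\alpha\ge1-\alpha ap_t>0$, and hence
\begin{equation*}
\left(\frac PQ\right)^\alpha\le\left(\frac{(1-a)^\alpha}{1-\alpha a}\right)^{\sum_tZ_t}\ \prod_t\frac{(1-\alpha a)^{Z_t}}{1-\alpha ap_t}.
\end{equation*}
Under $Q$, each factor of the last product has conditional expectation $1$. Since $\lvert\ln(1-u)+u\rvert\le u^2$ for $\lvert u\rvert\le1/2$, we also have $(1-a)^\alpha/(1-\alpha a)\le e^{2\alpha^2\eta^2}$. Therefore
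\begin{equation}
\label{eq:moment}
\E_Q(P/Q)^\alpha\le e^{2B\alpha^2\eta^2},
\end{equation}
and the same holds for $P'$.

Let $k=2\ell/\varepsilon\ge2$. Then $2k+2\le3k\le1/(2\eta)$, because $B\ge\ell$. By Cauchy--Schwarz and~\eqref{eq:moment},
\begin{equation*}
\E_P\left(\frac P{P'}\right)^k
\le\sqrt{\E_Q\left(\frac PQ\right)^{2k+2}\E_Q\left(\frac{P'}Q\right)^{-2k}}
\le e^{13Bk^2\eta^2}\le e^\ell .
\end{equation*}
By Markov's inequality, the event $P/P'>e^\varepsilon$ has $P$-probability at most $e^{\ell-k\varepsilon}=\delta/3$. Exchanging the two inputs completes the proof.
\end{proof}

\subsection{Removing the Failure Probability}

\begin{lemma}
\label{lem:repair}
Let $\varepsilon\le1$ and $0<\delta<1$. Suppose that an $(\varepsilon,\delta/3)$-differentially private algorithm on $\X^n$ always outputs an infinite set, and that on each valid $S$ this set lies in $\langle\hat S\rangle_\C$ with probability at least $1-\delta/12$. Then $\C$ has an $(\varepsilon,\delta)$-differentially private uniform generator with sample size $n$.
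\end{lemma}
\begin{proof}
The hypotheses imply that $\langle\hat S\rangle_\C$ is infinite for every valid $S$. Whenever $S$ is valid and the output is not contained in $\langle\hat S\rangle_\C$, replace the output by $\langle\hat S\rangle_\C$. This moves each output distribution by at most $\delta/12$ in total variation. The additive privacy parameter becomes at most $\delta/3+(1+e)\delta/12\le2\delta/3$. Now apply Fact~\ref{fact:wy}(e) with $\delta'=\delta/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemmas~\ref{lem:utility}--\ref{lem:repair} give a generator for every $n>\max(\cd(\C),0)+4h\tau$. Every internal node of a nested branching tree has a child whose label lies in strictly more languages, so $d\le m$. Since $h\le d+1$, we have $h\sqrt{B\ell}=O(h\ell+\sqrt{hd\ell})=O(\ell\sqrt{hd})$. Substituting into $4h\tau$ gives the stated bound.
\end{proof}

\section{Lower Bound}

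In this section, we prove the following inequality, which holds for all privacy parameters. Theorems~\ref{thm:main} and~\ref{thm:lower} are derived from it in Section~\ref{sec:wrap}.

\begin{theorem}
\label{thm:homology}
Let $\A$ be an $(\varepsilon,\delta)$-differentially private uniform generator for $\C$ with sample size $n$. If $\rH_j(\N(\K))\ne0$ for some $j\ge1$ and some finite list $\K$ of members of $\CC$, then
\begin{equation*}
n\left(\frac{e^\varepsilon-1}{\sqrt j}+2\delta\right)\ge\frac1{\sqrt e}.
\end{equation*}
\end{theorem}

Fix $\A$ and a nonempty list $\K=(K_1,\dots,K_m)$.

\subsection{Reduction to a Finite Mechanism}

Let $V$ be the set of facets of $\N(\K)$, and let $V_i=\{v\in V:i\in v\}$. Let $\D$ be the complex on $V$ whose faces are the subsets of the sets $V_i$.

A relation between two finite sets defines a complex on each of them, whose faces are the subsets related to a common element of the other set. Dowker's theorem~\cite{Dow52} states that the two complexes have isomorphic homology. For the relation $i\in v$, this gives
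\begin{equation}
\label{eq:dowker}
\rH_j(\D)\cong\rH_j(\N(\K)).
\end{equation}

\begin{lemma}
\label{lem:finite}
There is an $(\varepsilon,\delta)$-differentially private mechanism $\M:V^n\to V$ such that, for every $i\in[m]$ and every input in $V_i^n$, the output lies in $V_i$ almost surely.
\end{lemma}
\begin{proof}
Choose distinct points $a_{v,t}\in\bigcap_{i\in v}K_i$ for $v\in V$ and $t\in[n]$, which is possible because these sets are infinite. On input $(v_1,\dots,v_n)$, compute $Z=\A(a_{v_1,1},\dots,a_{v_n,n})$. If $Z$ is infinite, then $\{i:Z\subseteq K_i\}$ is a face, and we return the first facet containing it in a fixed order. Otherwise we return a fixed facet. Changing one $v_t$ changes one input of $\A$, so $\M$ is private. If every $v_t$ lies in $V_i$, then all inputs of $\A$ lie in $K_i$. By Fact~\ref{fact:wy}(c), the returned facet then contains $i$ almost surely.
\end{proof}

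\subsection{From Mechanisms to Chain Maps}

Let $(e_v)_{v\in V}$ be the standard basis of $\R^V$, and regard distributions on $V$ as vectors. We identify an oriented simplex $[v_0,\dots,v_j]$ with $e_{v_0}\wedge\dots\wedge e_{v_j}$, so that the chain space $C_j(\D)$ is a subspace of $\bigwedge^{j+1}\R^V$. Let $\lVert\cdot\rVert_1$ be the $\ell_1$ norm in the basis of simplices. It satisfies $\lVert x\wedge y\rVert_1\le\lVert x\rVert_1\lVert y\rVert_1$. Writing $s(x)=\sum_vx(v)$, the boundary operator is given by
\begin{equation}
\label{eq:boundary}
\partial(x_0\wedge\dots\wedge x_j)=\sum_{a=0}^j(-1)^a s(x_a)\,x_0\wedge\dots\wedge\widehat{x_a}\wedge\dots\wedge x_j ,
\end{equation}
where the hat marks an omitted factor.

For a distribution $\mu$ on $V$, let $\Phi(\mu)$ be the output distribution of $\M$ on $n$ independent draws from $\mu$. This is a polynomial in $\mu$. Let $q_v^\mu$ be the output distribution when one uniformly random position holds $v$ and the others are independent draws from $\mu$. For an oriented face $\sigma=[v_0,\dots,v_j]$ of $\D$, define
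\begin{equation}
\label{eq:phi}
\phi(\sigma)\coloneqq n^j\ \E_\mu\left[q^\mu_{v_0}\wedge\dots\wedge q^\mu_{v_j}\right],
\end{equation}
where $\mu$ is uniform on the simplex of distributions supported on $\sigma$. This expression is alternating in the vertices, so it extends linearly to chains.

\begin{lemma}
\label{lem:chain}
The map $\phi$ sends $C_j(\D)$ to itself, commutes with $\partial$, and induces the identity on the homology of $\D$.
\end{lemma}
\begin{proof}
For a face $\sigma$, let $\Gamma(\sigma)$ be the intersection of all $V_i$ containing $\sigma$. It is a face of $\D$ that contains $\sigma$ and is monotone in $\sigma$. By Lemma~\ref{lem:finite}, all the distributions in~\eqref{eq:phi} are supported on $\Gamma(\sigma)$. So $\phi(\sigma)$ is a chain in the simplex $\Gamma(\sigma)$, and it lies in $C_j(\D)$.

We next express $\phi$ as an integral. On the simplex of all distributions on $V$, consider the $j$-form with values in $\bigwedge^{j+1}\R^V$ given by
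\begin{equation*}
\omega_j=\Phi\wedge(\mathrm d\Phi)^{\wedge j}.
\end{equation*}
Here vector-valued forms are multiplied by the rule $(x\otimes\alpha)\wedge(y\otimes\beta)=(x\wedge y)\otimes(\alpha\wedge\beta)$. The coordinates of $\omega_j$ are the pullbacks of the Whitney forms under $\Phi$.

Parametrize $\sigma$ by $\mu(t)=e_{v_0}+\sum_{a=1}^jt_a(e_{v_a}-e_{v_0})$, where $t_a\ge0$ and $\sum_at_a\le1$. Write $f(t)=\Phi(\mu(t))$ and $q_a=q^{\mu(t)}_{v_a}$. The output distribution is linear in the law of each input position, so
\begin{equation*}
f=q_0+\sum_{a=1}^jt_a(q_a-q_0),\qquad \frac{\partial f}{\partial t_a}=n(q_a-q_0).
\end{equation*}
On $\sigma$ we therefore have
\begin{equation*}
\omega_j=j!\,f\wedge\frac{\partial f}{\partial t_1}\wedge\dots\wedge\frac{\partial f}{\partial t_j}\ \mathrm dt_1\cdots\mathrm dt_j
=j!\,n^j\,q_0\wedge\dots\wedge q_j\ \mathrm dt_1\cdots\mathrm dt_j .
\end{equation*}
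The parameter domain has volume $1/j!$, so $\phi(\sigma)=\int_\sigma\omega_j$.

Let $j\ge1$. Since $s(\Phi)=1$ and $s(\mathrm d\Phi)=0$, applying~\eqref{eq:boundary} to the values of $\omega_j$ gives $(\mathrm d\Phi)^{\wedge j}$, which equals $\mathrm d\omega_{j-1}$. By Stokes' theorem,
\begin{equation*}
\partial\phi(\sigma)=\int_\sigma\mathrm d\omega_{j-1}=\int_{\partial\sigma}\omega_{j-1}=\phi(\partial\sigma).
\end{equation*}

It remains to run the acyclic carrier argument. We construct, by induction on dimension, a linear map $G$ such that $G(\sigma)$ is a chain in $\Gamma(\sigma)$ and
\begin{equation*}
\partial G(\sigma)=\phi(\sigma)-\sigma-G(\partial\sigma).
\end{equation*}
For a vertex, the last term is zero and the right side has coordinate sum zero. In higher dimensions, the right side is a cycle by the induction hypothesis. In both cases it lies in the simplex $\Gamma(\sigma)$ and so is a boundary there, which defines $G(\sigma)$. For every cycle $z$ we obtain $\phi(z)-z=\partial G(z)$.
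\end{proof}

\subsection{Privacy Contracts Volume}

The next lemma is where privacy enters. Its first step, splitting a difference of distributions into a bounded part and a part of small mass, is standard; see, e.g.,~\cite{FMT21}.

\begin{lemma}
\label{lem:wedge}
Let $j\ge1$, and let $q_0,\dots,q_j$ be distributions on $V$, each $(\varepsilon,\delta)$-close to $q_0$. Then
\begin{equation*}
\lVert q_0\wedge\dots\wedge q_j\rVert_1\le e^{j/2}\left(\frac{e^\varepsilon-1}{\sqrt j}+2\delta\right)^j .
\end{equation*}
\end{lemma}
\begin{proof}
Let $\gamma=e^\varepsilon-1$. For $a\in[j]$, write $q_a-q_0=u_a+w_a$, where $u_a(y)$ is the point of $[-\gamma q_0(y),\gamma q_0(y)]$ nearest to $q_a(y)-q_0(y)$. Since $1-\gamma\le e^{-\varepsilon}$, closeness gives
\begin{equation*}
\lVert w_a\rVert_1\le\sum_y\bigl(q_a(y)-e^\varepsilon q_0(y)\bigr)_++\sum_y\bigl(e^{-\varepsilon}q_0(y)-q_a(y)\bigr)_+\le2\delta .
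\end{equation*}

Consider any $r$ of the vectors $u_a$, say $u_1,\dots,u_r$. Write $u_a(y)=g_a(y)q_0(y)$ with $\lvert g_a\rvert\le\gamma$, and set $g_0=1$. Let $Y_0,\dots,Y_r$ be independent draws from $q_0$, and let $W=(g_a(Y_b))_{0\le a,b\le r}$. The coordinates of a wedge product are minors, so
\begin{equation*}
\lVert q_0\wedge u_1\wedge\dots\wedge u_r\rVert_1=\frac{\E\lvert\det W\rvert}{(r+1)!}.
\end{equation*}
Expanding over pairs of permutations, and then applying Hadamard's inequality to a Gram matrix, gives
\begin{equation*}
\E(\det W)^2=(r+1)!\,\det\bigl(\E[g_a(Y_0)g_b(Y_0)]\bigr)_{0\le a,b\le r}\le(r+1)!\,\gamma^{2r}.
\end{equation*}
By Cauchy--Schwarz and the inequality $j^r/r!\le e^j$,
\begin{equation*}
\lVert q_0\wedge u_1\wedge\dots\wedge u_r\rVert_1\le\frac{\gamma^r}{\sqrt{(r+1)!}}\le e^{j/2}\left(\frac\gamma{\sqrt j}\right)^r .
\end{equation*}

Finally, $q_0\wedge\dots\wedge q_j=q_0\wedge(u_1+w_1)\wedge\dots\wedge(u_j+w_j)$. Expanding this product bounds its norm by
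\begin{equation*}
\sum_{r=0}^j\binom jr e^{j/2}\left(\frac\gamma{\sqrt j}\right)^r(2\delta)^{j-r}=e^{j/2}\left(\frac\gamma{\sqrt j}+2\delta\right)^j.\qedhere
\end{equation*}
\end{proof}

\subsection{Wrapping Up}
\label{sec:wrap}

\begin{proof}[Proof of Theorem~\ref{thm:homology}]
Let $\theta=\sqrt e\,n\bigl((e^\varepsilon-1)/\sqrt j+2\delta\bigr)$, and suppose $\theta<1$. For fixed $\mu$, the inputs defining $q^\mu_v$ and $q^\mu_{v'}$ can be coupled to differ in at most one position. These two distributions are therefore $(\varepsilon,\delta)$-close. Lemma~\ref{lem:wedge} and~\eqref{eq:phi} give $\lVert\phi(\sigma)\rVert_1\le\theta^j$ for every $j$-dimensional face $\sigma$. Hence $\lVert\phi(z)\rVert_1\le\theta^j\lVert z\rVert_1$ for all $z\in C_j(\D)$.

Let $z$ be a $j$-cycle. By Lemma~\ref{lem:chain}, $z-\phi^k(z)$ is a boundary for every $k$, and these chains converge to $z$. The boundaries form a subspace of a finite-dimensional space, which is closed. So $z$ is a boundary. Thus $\rH_j(\D)=0$, which by~\eqref{eq:dowker} contradicts the hypothesis.
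\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\lambda=\lr(\C)$. There is nothing to prove if $\lambda=0$.

If $\lambda=1$, some nerve is disconnected, so two members of $\CC$ have finite intersection. By Fact~\ref{fact:wy}(c), the output distributions on valid inputs from these two sets have total variation distance $1$. Changing one entry moves the output distribution by at most $\varepsilon+\delta$. Hence $n(\varepsilon+\delta)\ge1$, and $\varepsilon n\ge11/12$.

Suppose $\lambda\ge2$. We have $e^\varepsilon-1\le(e-1)\varepsilon$ and $2\delta n\le1/6$. For every $j\ge1$ in which some nerve has nonzero homology, Theorem~\ref{thm:homology} therefore gives
\begin{equation*}
\frac{\varepsilon n}{\sqrt j}\ge\frac{e^{-1/2}-1/6}{e-1}>\frac14 .
\end{equation*}
So $\lambda$ is finite, and $\lambda\le2(\lambda-1)\le32\varepsilon^2n^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
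Corollary~\ref{cor:comparison} and Theorem~\ref{thm:main} give $d\le144\,h\,\varepsilon^2n^2\ln(m+1)$, which is the first inequality. The second follows because $h\le n$ by Fact~\ref{fact:wy}(d).
\end{proof}

\section{Discussion}

We have shown that homology in the intersection pattern of a class is an obstruction to private generation, with a cost that is polynomial in its dimension. We end by comparing this obstruction with fingerprinting and by stating what is left open.

\paragraph*{Connection to fingerprinting.}
For $k$ independent binary attributes, the nerve is the boundary of a cross-polytope, and Theorem~\ref{thm:main} recovers the familiar bound $\sqrt k$. When $h=2$, a version of Theorem~\ref{thm:lower} can also be derived from fingerprinting, since a graph with many maximal cliques contains the graph of a large cross-polytope as an induced subgraph~\cite{BY89}. That argument is specific to graphs, and it does not give Theorem~\ref{thm:main} even for $h=2$. Indeed, there are clique complexes with no induced four-cycle and with real homology in arbitrarily high dimension~\cite{JS06}. Every finite complex is the nerve of the languages $L_i=\{v:v\text{ is a facet},\ i\in v\}\times\mathbb N$. Theorem~\ref{thm:main} thus applies to classes that do not contain even two independent attributes.

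After Lemma~\ref{lem:finite}, the proof uses only that the output lies in every set $V_i$ that contains the input. So Theorem~\ref{thm:homology} also bounds the cost of privately selecting a point of the convex hull, without error, in any finite convexity space.

\paragraph*{Remaining gap.}
For intermediate values of $h$, the two sides of~\eqref{eq:summary} differ by a factor of at most $\min(h,\sqrt{d/h})\le d^{1/3}$. We do not know whether $\cd(\C)+\h(\C)+\sqrt{\lr(\C)}$ is the sample complexity of every finite class up to polylogarithmic factors. For infinite classes, Theorem~\ref{thm:main} still applies, and so does Theorem~\ref{thm:lower} for each finite subclass, but we do not improve the upper bound of~\cite{WY26}. In particular, we do not know whether the sample complexity is always bounded by a polynomial in $\cd(\C)$ and $\nbd(\C)$.

\section*{AI Disclosure}
This paper, including its proofs, was written by Claude, an AI system.

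\appendix
\section{Sharpness of the Lower Bounds}

The two families below show that the square root and the logarithm in our lower bounds are needed. Both have closure dimension $0$ and Helly number $2$. In both, the generator satisfies $\delta\le1/(12n)$ once the parameter of the family is large.

\subsection{The Square Root}

\begin{lemma}
\label{lem:cube}
Let $k\ge2$ and $\X=\{0,1\}^k\times\mathbb N$, and let $\C$ consist of the $2k$ languages $L_{i,b}=\{(w,t):w_i=b\}$. Then $\lr(\C)=\nbd(\C)=k$, and $\C$ has a $(1,k^{-2})$-differentially private uniform generator with sample size $O(\sqrt k\log^2k)$.
\end{lemma}
\begin{proof}
An intersection of languages is empty if it involves both $L_{i,0}$ and $L_{i,1}$ for some $i$, and is infinite otherwise. Hence $\cd(\C)=0$ and $\h(\C)=2$. The nerve of $\C$ is the boundary of a cross-polytope, a sphere of dimension $k-1$, so $\lr(\C)\ge k$. A member of $\CC$ fixes between $1$ and $k$ coordinates, and every internal node of a nested branching tree has a child that fixes more coordinates. So $\nbd(\C)\le k$, and Lemma~\ref{lem:leray_le_nbd} gives the two equalities. The generator comes from Theorem~\ref{thm:upper}.
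\end{proof}

\subsection{The Logarithm of the Class Size}

We use the prefix class of~\cite[Lemma D.1]{WY26}. On $\{0,1\}^q\times\mathbb N$, it has one language for each binary word $p$ of length at most $q$, consisting of the pairs whose first coordinate starts with $p$. It has $m=2^{q+1}-1$ languages, closure dimension $0$, Helly number $2$, and nested branching dimension $q+1$.

\begin{lemma}
\label{lem:prefix}
Let $q\ge2$ and $r=\log^*(2^q)$. The prefix class has a $(1,r^{-2})$-differentially private uniform generator with sample size $O(r\log^2r)$.
\end{lemma}
\begin{proof}
Cohen et al.~\cite{CLNSS23} give a $(1,\delta')$-differentially private algorithm on an ordered domain of size $2^q$ that uses $O(r\log^2(r/(\beta\delta')))$ inputs and, with probability at least $1-\beta$, returns a point between the smallest and the largest input. Run it on the first coordinates of the examples, ordered lexicographically, with $\delta'=r^{-2}/3$ and $\beta=r^{-2}/12$. If it returns $w$, output $\{w\}\times\mathbb N$. The words with a given prefix form an interval, so this set lies in the closure of a valid input whenever the algorithm succeeds. Lemma~\ref{lem:repair} completes the proof.
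\end{proof}

For every fixed $\xi>0$, these classes satisfy $d/(h\ln^{1-\xi}(m+1))=\Theta(q^\xi)$, which grows faster than any power of the sample size above. So Theorem~\ref{thm:lower} fails if $\ln(m+1)$ is replaced by $\ln^{1-\xi}(m+1)$.

\end{document}
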